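# Soft GRAND beyond the Error Exponent: The Exact Price of Channel Uncertainty When the Outputs Identify the Channel

Claude

*Autonomous unpublished manuscript*

## Abstract

The posterior-envelope order for Soft GRAND makes no use of the marginal law of the soft observation. We ask what this omission costs in error probability, and what the smallest possible cost of channel uncertainty is. We consider smooth nonlattice parametric families of memoryless channels and uniform-subset codebooks. The rate is fixed, lies below the uniform-input mutual information, and differs from the critical rate. If the Gallager-tilted output law identifies the parameter with nonsingular Fisher information, the minimax ratio of universal to maximum-likelihood ensemble-average error probability converges to a finite constant. This constant is the maximum over the class of a ratio of two Fisher-information determinants raised to the power $\rho/2$, where $\rho$ is the optimal Gallager parameter. The converse covers all decoders. The constant is attained by the exponent-weighted likelihood envelope of Feder and Merhav, which depends on the code only through its rate. Generalized-Gaussian BPSK with unknown shape and scale satisfies the hypotheses, yet its tilt-closed posterior-envelope order loses a factor of exact order $n^{\rho/2}$. For BPSK in Gaussian noise with an unknown offset, below the critical rate, the constant is less than $1.51$ at every signal-to-noise ratio.

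## 1. Introduction

A Soft GRAND decoder tests candidate words in an order chosen from the channel output and returns the first codeword it meets [2]. For a channel known only to lie in a class, Razeghi [1] sorts the candidates by the supremum of their uniform-input posteriors. This posterior-envelope order minimizes a worst-case rank regret at each observation. Under regularity conditions, it attains Gallager's random-coding exponent once the class is enlarged by conditional power tilts. The main example in [1] is BPSK in generalized-Gaussian noise of unknown shape and scale.

Equality of exponents leaves a subexponential factor undetermined, and the construction suggests why that factor could be unnecessarily large. Normalizing likelihoods into posteriors removes the marginal law of the observation. On a discrete additive channel nothing is lost, because this marginal is uniform. A soft observation, however, is informative about the channel before any candidate is tested. We ask how much of the cost of channel uncertainty this information removes.

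The ordinary output law does not answer the question. Decoding errors are rare, and the outputs that cause them are typical for a tilted law that depends on the rate. The relevant statistical model is the family of these tilted laws.

The results are as follows. They concern the uniform-subset ensemble, families satisfying the smoothness and nonlattice conditions of Assumption 1, and interior parameters at which the rate is below the mutual information and is not critical.

1. We define a constant $\Delta(\theta)$ from the Fisher information of the tilted family, assumed nonsingular. Asymptotically, no decoder keeps its error probability within a smaller factor of the maximum-likelihood (ML) error probability throughout a neighborhood of $\theta$ (Theorem 1).

2. Suppose that the tilted output law alone identifies the parameter, with nonsingular Fisher information. Then $\Delta$ is finite, and one query order is within a factor $\Delta(\theta)+o(1)$ of ML, locally uniformly in $\theta$ (Theorem 2). This determines the limit of the minimax ratio (Corollary 2).

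3. For generalized-Gaussian BPSK, the identification condition holds and $1<\Delta<\infty$ (Proposition 2). The error probability of the tilt-closed posterior-envelope order exceeds that of ML by a factor of exact order $n^{\rho/2}$ (Theorem 3).

## 2. Related Work

Feder and Merhav [3] introduced the competitive minimax criterion, which compares a universal decoder with ML through a worst-case ratio of error probabilities. They also proposed the exponent-weighted rule used below. Akirav and Merhav [4] analyzed that rule for random codes on the exponential scale. Our contribution is the limiting value of the ratio and the proof that their rule attains it.

Feder and Lapidoth [5] merge finitely many rankings at a cost bounded by their number. For a continuum of channels, this number grows with the blocklength. Subexponential losses are also obtained for classes of metrics [6] and for noise guessing on finite-state additive channels [7]. Elkayam and Feder [8] recently gave a general merging bound whose prefactor is the number of representative metrics, and they treat Gaussian channels with memory in [9]. These results, like those of [1], establish equality of exponents. We know of no earlier result that determines a finite limiting ratio for a continuum of channels with different matched orders.

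Sundaresan [10] relates guessing redundancy under source uncertainty to an information radius, with a slack too large to resolve constant factors. Kosut and Sankar [11] find the third-order cost of universal guessing for memoryless sources. In their setting there is no side information from which to learn the source.

For a known channel, the prefactor of the random-coding error probability was studied by Altuğ and Wagner [12] and determined exactly by Honda [13]. Corollary 1 is a locally uniform version of Honda's asymptotics for the present ensemble.

Several of our tools are standard. Lemma 2 extends the Berry–Esseen argument of [14, Lemma 47], and Lemma 3 follows the smoothing proof of the local limit theorem [15, Ch. 10]. The converse uses the local Bayesian method of Hájek and Le Cam [16, Ch. 8]. The limiting Gaussian problem is one of predictive density estimation, of the kind studied in [17], [18].

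## 3. Channel Model and the Tilted Family

### 3.1 Channels, codes, and query orders

Logarithms are natural, and boldface denotes length-$n$ blocks. The input alphabet $\mathcal A$ has $a\ge2$ elements. The channels are memoryless, with positive densities $w_\theta(y|x)$ relative to a $\sigma$-finite measure $\mu$ on a standard Borel space. They are defined on a neighborhood of a compact convex set $\Theta\subset\mathbb R^d$. Put $p_\theta(x,y)=w_\theta(y|x)/a$ and $\ell_\theta=\ln p_\theta$. Write $\dot\ell$ and $\ddot\ell$ for the gradient and Hessian in $\theta$.

**Assumption 1 (Smooth nonlattice family).**

(a) The map $\theta\mapsto\ell_\theta(x,y)$ is $C^3$. It and its partial derivatives up to order three are bounded in absolute value by a measurable $F(y)\ge1$. For some $\epsilon>0$,
$$\int e^{F(y)^\epsilon}\sup_\theta\sum_xp_\theta(x,y)\,\mu(dy)<\infty .$$

(b) For every $\theta$ and $t\ne0$, there are $x,x'$ such that $t[\ell_\theta(x,y)-\ell_\theta(x',y)]\notin2\pi\mathbb Z$ on a set of positive measure.

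Fix $0<R<\ln a$, and put $r=\ln a-R$ and $M=\lceil e^{nR}\rceil$. The codebook is a uniformly chosen $M$-subset of $\mathcal A^n$, and messages are equiprobable. A *decoder* $D$ is any measurable rule that selects a codeword from the codebook and the output. Its ensemble-average error probability is $P_n(D,\theta)$. That of matched ML decoding is $P_n^{\rm m}(\theta)$.

A *query order* $\pi$ assigns a codebook-independent permutation of $\mathcal A^n$ to each output. We order candidate words, which is equivalent to ordering corrections. If $G_\pi$ is the rank of the transmitted word, the rank–collision identity of [1] states that
$$P_n(\pi,\theta)=\mathbb E_{p_\theta^n}f_n(G_\pi),\qquad f_n(g)=1-\prod_{j=0}^{M-2}\Big(1-\frac{g-1}{a^n-1-j}\Big)^+ .$$
Here $f_n(g)$ is the probability that one of $g-1$ given nontransmitted words is a codeword. It is nondecreasing, and the union bound gives, for $g'\ge g$,
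$$f_n(g)\le\min\{1,ge^{-nr}\},\qquad f_n(g')\le f_n(g)+\min\{1,2(g'-g)e^{-nr}\}. \tag{1}$$
Comparing the product with an exponential, separately for $g\le ne^{nr}$ and $g>ne^{nr}$, gives
$$f_n(g)=(1+o(1))\big(1-\exp(-ge^{-nr})\big)\quad\text{uniformly in }g\ge n. \tag{2}$$

### 3.2 Tilted laws

For $\rho\in[0,1]$, put $s=1/(1+\rho)$ and $Z(y)=\sum_xp_\theta(x,y)^s$. Define
$$\Lambda(\theta,\rho)=\ln\int Z^{1+\rho}d\mu,\qquad Q(y)=e^{-\Lambda}Z(y)^{1+\rho},\qquad q(x|y)=\frac{p_\theta(x,y)^s}{Z(y)} .$$
Thus $\Lambda$ is the matched rank-moment spectrum of [1], and $q$ is the conditional power tilt. The new ingredient is the output law $Q$. From now on, expectations of channel variables are taken under $Q(y)q(x|y)$ or its $n$-fold product.

Let $\xi=-\ln q(X|Y)$, and decompose
$$\xi-\mathbb E\xi=\eta+u,\qquad \dot\ell-\mathbb E\dot\ell=\alpha+\gamma u+b .$$
Here $\eta$ and $\alpha$ are the conditional means of the left sides given $Y$. The constant vector $\gamma$ is chosen so that $\mathbb E[ub]=0$. Put $v=\mathbb Eu^2$ and $\Sigma=\mathbb E[bb^\top]$. Assumption 1(b) gives $v>0$.

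Let $(\mathsf A_0,\mathsf H)$ be centered Gaussian with the covariance of $(\alpha,\eta)$, and let $\mathsf U\sim\mathcal N(0,sv)$ be independent of it. Since $Q\le a\sum_xp_\theta$, we may differentiate $\Lambda$ three times under the integral. In the variables $(\theta,\rho)$,
$$\nabla\Lambda=\begin{pmatrix}\mathbb E\dot\ell\\ \mathbb E\xi\end{pmatrix},\qquad
\nabla^2\Lambda=\operatorname{Cov}\begin{pmatrix}\mathsf A_0+\gamma\mathsf U\\ \mathsf H+\mathsf U\end{pmatrix}+\begin{pmatrix}\mathbb E\ddot\ell+s\Sigma&0\\0&0\end{pmatrix}. \tag{3}$$

In particular, $\Lambda$ is strictly convex in $\rho$. Gallager's uniform-input exponent
$$E(\theta)=\max_{0\le\rho\le1}\{\rho r-\Lambda(\theta,\rho)\}$$
is Lipschitz on $\Theta$, and its maximizer $\rho_\theta$ is unique and continuous. Henceforth $\rho=\rho_\theta$, and $Q_\theta,q_\theta$ are the corresponding laws. The critical rate is $R_{\rm cr}(\theta)=\ln a-\partial_\rho\Lambda(\theta,1)$.

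**Definition 1 (Regular parameter).** An interior point $\theta$ of $\Theta$ is *regular* if $R$ is below the uniform-input mutual information of $w_\theta$ and $R\ne R_{\rm cr}(\theta)$. Put $\chi=1$ if $R>R_{\rm cr}(\theta)$, and $\chi=0$ otherwise.

If $\chi=1$, then $0<\rho<1$ and $\mathbb E\xi=r$. If $\chi=0$, then $\rho=1$ and $\mathbb E\xi<r$. The regular points form an open set on which $\rho_\theta$ and $E$ are $C^2$.

### 3.3 The constant $\Delta$

At a regular point, with derivatives that include the dependence of $\rho_\theta$ on $\theta$, define
$$\mathcal I_Y=\operatorname{Cov}(\nabla\ln Q_\theta),\qquad \mathcal I_{X|Y}=\operatorname{Cov}(\nabla\ln q_\theta),\qquad \mathcal I_{\rm tilt}=\frac{\mathbb E[u\nabla\ln q_\theta]\,\mathbb E[u\nabla\ln q_\theta]^\top}{v}.$$
The last matrix is the part of the conditional information that corresponds to power tilting, which changes no query order. Put
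$$K=\mathcal I_Y+(1+\rho)\mathcal I_{X|Y},\qquad J=\mathcal I_Y+(1+\rho)\mathcal I_{\rm tilt}.$$
When $K\succ0$, define
$$\boxed{\ \Delta(\theta)=\Big(\frac{\det K}{\det J}\Big)^{\rho/2}\ } \tag{4}$$
with $\Delta=\infty$ if $J$ is singular.

**Definition 2 (Output-identified parameter).** A regular point $\theta$ is *output-identified* if $\mathcal I_Y\succ0$ and the law $Q_{\theta'}$ differs from $Q_\theta$ for every other $\theta'\in\Theta$.

**Lemma 1 (Curvature of the exponent).** *At a regular point,*
$$\nabla E=-\mathbb E\dot\ell,\qquad \nabla^2E=-\mathbb E\ddot\ell-K,\qquad K=J+s\Sigma .$$
*If $\chi=0$, then $J$ is the covariance of $\mathsf A_0+\gamma\mathsf U$. If $\chi=1$, it is the conditional covariance of that vector given $\mathsf H+\mathsf U=0$.*

*Proof.* If $\chi=0$, then $\nabla\rho=0$. If $\chi=1$, differentiate $\partial_\rho\Lambda=r$. By (3), $-\nabla\rho$ is the regression coefficient of $\mathsf A_0+\gamma\mathsf U$ on $\mathsf H+\mathsf U$. In both cases, the covariance described in the lemma is
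$$J'=\operatorname{Cov}(\alpha+\eta\nabla\rho)+sv(\gamma+\nabla\rho)(\gamma+\nabla\rho)^\top,$$
and (3) gives $\nabla E=-\mathbb E\dot\ell$ and $-\nabla^2E=\mathbb E\ddot\ell+s\Sigma+J'$. Direct differentiation gives
$$\nabla\ln Q_\theta=\alpha+\eta\nabla\rho,\qquad \nabla\ln q_\theta=s[(\gamma+\nabla\rho)u+b].$$
Hence $J=J'$ and $K=J+s\Sigma$. ∎

## 4. Local Limit Analysis of Query Ranks

Assumption 1 is in force throughout Sections 4 and 5. The parameter ranges over a compact set of regular points, and the positive constants $c,C$ are uniform on that set. To obtain uniform limits, we allow the parameter to vary with $n$ and converge. Block quantities then refer to the current parameter, and limiting quantities to its limit. A quantity is *negligible* if it is $O(n^{-k})$ for every $k$. The density of $\mathcal N(0,v)$ is denoted by $\varphi_v$.

### 4.1 Change of measure and typical blocks

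Put $\xi_n=-\ln q_\theta^n(\mathbf x|\mathbf y)$ and $\bar\xi=\xi_n-nr$, and define
$$S_\theta(\mathbf x,\mathbf y)=\sum_{i=1}^n\ell_\theta(x_i,y_i)+nE(\theta).$$
Since $p_\theta=e^\Lambda Q_\theta q_\theta^{1+\rho}$,
$$e^{S_\theta}=Q_\theta^nq_\theta^n\,e^{-\rho\bar\xi}=Q_\theta^n\,e^{-nr-\bar\xi/s},\qquad e^{nE(\theta)}P_n(\pi,\theta)=\mathbb E\big[e^{-\rho\bar\xi}f_n(G_\pi)\big]. \tag{5}$$

Let $A_0,H,U,B$ be the block sums of $\alpha,\eta,u,b$, each divided by $\sqrt n$. Put $A=A_0+\gamma U$ and $T=A+B$, so that $T=n^{-1/2}\nabla S_\theta$.

Let $\psi_y(t)=\mathbb E[e^{itu}|Y=y]$. Define $\mathcal G$ as the set of $\mathbf y$ satisfying two conditions:

- $\max_iF(y_i)\le n^{1/4}$;
- the sample means of $F^3$, $\eta$, $\mathbb E[\ddot\ell|Y]$, $\operatorname{Cov}((u,b)|Y)$, and $|\psi_Y(t)|^2$ for all $|t|\le n$ are within $n^{-1/4}$ of their expectations.

All moments of $F$ are bounded, so Markov's and Rosenthal's inequalities show that $\mathcal G^c$ has negligible probability. For uniformity in $t$, use a net of spacing $1/n$ and the fact that $|\psi_y|^2$ is $CF(y)$-Lipschitz.

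For fixed $\tau$, we have $\mathbb E[e^{\tau^\top\alpha/\sqrt n};F\le n^{1/4}]=1+O(1/n)$. Independence therefore gives
$$\mathbb E[e^{k|A_0|};\mathcal G]\le C_k\quad\text{for every }k. \tag{6}$$

Given $\mathbf y\in\mathcal G$, call $\mathbf x$ *typical* if the sample mean of $\ddot\ell$ is within $2n^{-1/4}$ of $\mathbb E\ddot\ell$. By Hoeffding's inequality, atypical words have conditional probability at most $Ce^{-c\sqrt n}$. For $\mathbf y\in\mathcal G$ and bounded $h$, Taylor's theorem and Lemma 1 give
$$S_{\theta+h/\sqrt n}-S_\theta=\begin{cases}h^\top T+O(1)&\text{for all }\mathbf x,\\ h^\top T-\frac12h^\top Kh+o(1)&\text{for typical }\mathbf x.\end{cases} \tag{7}$$

### 4.2 Counting and local limit lemmas

**Lemma 2 (Weighted counting).** *Let $P$ be a positive product pmf on $\mathcal A^n$, with $n\ge4$. Let $V=\sum_iv_i(x_i)$ be real, and let $W=n^{-1/2}\sum_iw_i(x_i)\in\mathbb R^m$ have centered summands. Suppose that*
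$$|v_i|,|w_i|\le C_0F_i,\qquad 1\le F_i\le n^{1/4},\qquad \sum_iF_i^3\le C_0n,\qquad \operatorname{Var}_PV\ge n/C_0 .$$
*For each $k\ge0$ there is $C=C(C_0,k,m)$ such that, for all $t$,*
$$\mathbb E_P[e^{k|W|};\,t\le V\le t+1]\le Cn^{-1/2}. \tag{8}$$
*If $V=-\ln P$, then also*
$$\#\{\mathbf x:V\le t+k|W|\}\le Cn^{-1/2}\exp\big(t-|t-\mathbb E_PV|/\sqrt n\big). \tag{9}$$

*Proof.* Bound $e^{k|W|}$ by the sum of the $2m$ terms $e^{\pm kmW_j}$, and tilt $P$ by one such term. The normalizer is bounded by Hoeffding's lemma. The tilted law is a product law whose factors are within a constant ratio of those of $P$. Under it, $V$ has variance at least $cn$, and the third moments of its summands total $O(n)$. The Berry–Esseen theorem gives (8).

The count in (9) equals $\mathbb E_P[e^V;V\le t+k|W|]$. Put $z=V-t$ and $W_0=(V-\mathbb E_PV)/\sqrt n$. On this event, $z\le2k|W|-|z|$. Also $|t-\mathbb E_PV|/\sqrt n\le|W_0|+|z|/2$. Thus
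$$e^V\le\exp\big(t-|t-\mathbb E_PV|/\sqrt n\big)\,e^{2k|W|+|W_0|-|z|/2}.$$
Apply (8) to $(W,W_0)$ and sum over unit intervals of $z$. ∎

**Lemma 3 (Conditional local limit).** *Let $\mathbf y\in\mathcal G$ and $z_n\in\mathbb R$ be sequences such that $u_n=(z_n-\mathbb E[\xi_n|\mathbf y])/\sqrt n\to u_0\in\mathbb R$. Then $\sqrt n$ times the conditional law of $(\xi_n-z_n,B)$ converges vaguely to $\varphi_v(u_0)\,dz\otimes\mathcal N(0,\Sigma)$.*

*Proof.* Fix $\tau\in\mathbb R^d$, and let $\Psi_n(t)=\mathbb E[e^{it\sqrt nU+i\tau^\top B}|\mathbf y]$. Lyapunov's theorem gives
$$\Psi_n(t/\sqrt n)\to e^{-(vt^2+\tau^\top\Sigma\tau)/2}.$$
A third-order Taylor bound on the squared modulus of each factor gives $|\Psi_n(t)|\le Ce^{-cnt^2}$ on some interval $|t|\le t_0$. For any fixed $t_1$ and $t_0\le|t|\le t_1$, Assumption 1(b) gives
$$|\Psi_n(t)|^2\le\exp\Big(-\sum_i(1-|\psi_{y_i}(t)|^2)+C\sqrt n\Big)\le Ce^{-cn}.$$

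Choose a positive integrable function $g(z)=\int\hat g(t)e^{itz}dt$ with $\hat g$ continuous and compactly supported. A sum of two Fejér kernels without common zeros will do. With $\zeta=\xi_n-z_n$,
$$\sqrt n\,\mathbb E[g(\zeta)e^{it'\zeta+i\tau^\top B}|\mathbf y]=\int\hat g(t/\sqrt n-t')\Psi_n(t/\sqrt n)e^{-itu_n}dt .$$
By the preceding bounds, this tends to $\varphi_v(u_0)e^{-\tau^\top\Sigma\tau/2}\int g(z)e^{it'z}dz$. Lévy's continuity theorem gives weak convergence of the measures weighted by $g$. Dividing by $g$ proves the lemma. ∎

### 4.3 Error probability of a perturbed matched order

The next proposition supplies the matched asymptotics, the converse, and the main term of the achievability bound. Let $\mathsf A\sim\mathcal N(0,J)$ and $\mathsf B\sim\mathcal N(0,\Sigma)$ be independent of each other and of the earlier Gaussian variables. For a positive function $\omega$ on $\mathbb R^d$, put
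$$\bar\omega(z)=\mathbb E[\omega(z+\mathsf B)^s].$$

**Proposition 1 (Perturbed scores).** *Let $\omega>0$ be continuous, with $|\ln\omega(t)|\le C(1+|t|)$. Let $\Phi_n(\mathbf x,\mathbf y)$ be scores such that, for $\mathbf y\in\mathcal G$:*

1. *$|\Phi_n-S_\theta|\le C(1+|T|)$ for all $\mathbf x$;*
2. *$\Phi_n-S_\theta=\ln\omega(T)+o(1)$, uniformly over typical $\mathbf x$ with $T$ bounded.*

*Let $G$ be the rank of $\mathbf X$ in decreasing order of $\Phi_n$, with ties counted in any way. Then, for $j\in\{0,1\}$,*
$$n^{(\rho+\chi)/2}\,\mathbb E\big[e^{j(\Phi_n-S_\theta)}e^{-\rho\bar\xi}f_n(G);\mathcal G\big]\longrightarrow c_\theta\,\mathbb E\big[\omega(\mathsf A+\mathsf B)^{j-\rho s}\,\bar\omega(\mathsf A)^\rho\big]. \tag{10}$$
*Here $c_\theta=(4\pi v)^{-1/2}$ if $\chi=0$, and $c_\theta=\rho^{-1}\Gamma(1-\rho)\,\mathbb E[\varphi_v(\mathsf H)^{1+\rho}]$ if $\chi=1$.*

*Proof. Step 1: the rank.* Put $\delta=s(\Phi_n-S_\theta)$ and $\Xi=1+|A_0|+|U|+|B|$. By (5), for fixed $\mathbf y$ the score is a decreasing function of $\xi_n-\delta$.

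Fix $\mathbf y\in\mathcal G$ and $\mathbf x$. Draw $\mathbf X'$ from $q_\theta^n(\cdot|\mathbf y)$ and mark its statistics with primes. With $\zeta'=\xi_n'-\xi_n+\delta$, the number of words scoring at least as high as $\mathbf x$ is
$$e^{\xi_n-\delta}\,\mathbb E[e^{\zeta'};\,\zeta'\le\delta'\mid\mathbf y].$$
The integrand is at most $e^{2|\delta'|-|\zeta'|}\le e^{C\Xi'-|\zeta'|}$. Summing (8) over unit intervals gives
$$\widetilde G:=\sqrt n\,Ge^{-\xi_n}\le e^{C\Xi}. \tag{11}$$

Now let $\mathbf x$ be typical and $\Xi$ bounded. The same estimate, with a larger exponent in (8), shows that the contribution of $\{\Xi'+|\zeta'|>L\}$ to $\widetilde G$ vanishes as $L\to\infty$, uniformly in $n$. On the remaining region, atypical $\mathbf X'$ contribute $o(1)$. Moreover $U'=U+O(n^{-1/2})$ there, so $\delta'=s\ln\omega(A+B')+o(1)$ for typical $\mathbf X'$.

Apply Lemma 3 along subsequences on which $(A_0,U,B)$ converges, and integrate $e^{\zeta'}$ up to $s\ln\omega(A+B')$. This gives
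$$\widetilde G=\varphi_v(U)\,\omega(T)^{-s}\,\bar\omega(A)+o(1). \tag{12}$$
The limiting measure does not charge the boundary of the integration region, so ties do not affect (12).

*Step 2: the expectation.* Put $\zeta=\bar\xi-\frac12\ln n$, so that $Ge^{-nr}=\widetilde Ge^\zeta$. By (1) and (11),
$$n^{\rho/2}e^{j(\Phi_n-S_\theta)}e^{-\rho\bar\xi}f_n(G)\le e^{C\Xi-c\chi|\zeta|}. \tag{13}$$
Combine (6) with Hoeffding's lemma if $\chi=0$, and with (8) if $\chi=1$. As in Step 1, it follows that we may restrict (10) to typical words with $\Xi+\chi|\zeta|\le L$ and let $L\to\infty$ afterwards.

On this region, $\xi_n=n\mathbb E\xi+o(n)$, so $G\ge n$ for large $n$. By (2), the left side of (13) equals
$$(1+o(1))\,\omega(T)^je^{-\rho\zeta}\big(1-\exp(-\widetilde Ge^\zeta)\big).$$
Write $\Omega(z,z')=\omega(z+z')^{j-\rho s}\bar\omega(z)^\rho$.

If $\chi=0$, then $\rho=1$ and $\zeta\to-\infty$. The variables $\alpha,u,b$ are uncorrelated. By (12) and the central limit theorem, the limit in (10) is
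$$\int\varphi_v(t)^2\,\mathbb E\,\Omega(\mathsf A_0+\gamma t,\mathsf B)\,dt .$$

If $\chi=1$, then $U=-H+o(1)$ on the region. We use
$$\int e^{-\rho z}(1-e^{-ge^z})\,dz=g^\rho\,\Gamma(1-\rho)/\rho .$$
Lemma 3, followed by the central limit theorem for $(A_0,H)$, gives the limit
$$\rho^{-1}\Gamma(1-\rho)\,\mathbb E\big[\varphi_v(\mathsf H)^{1+\rho}\,\Omega(\mathsf A_0-\gamma\mathsf H,\mathsf B)\big].$$

The function $\varphi_v^{1+\rho}$ is proportional to the density of $\mathsf U$. By Lemma 1, both limits equal $c_\theta\mathbb E\,\Omega(\mathsf A,\mathsf B)$. ∎

**Corollary 1 (Matched error probability; cf. [13]).** *Uniformly on compact sets of regular points,*
$$P_n^{\rm m}(\theta)=(c_\theta+o(1))\,n^{-(\rho+\chi)/2}e^{-nE(\theta)}. \tag{14}$$

*Proof.* Take $\Phi_n=S_\theta$ and $\omega=1$. The matched rank is at most $e^{\xi_n}$, so $e^{-\rho\bar\xi}f_n(G)\le1$. The contribution of $\mathcal G^c$ to (5) is therefore negligible. ∎

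## 5. The Minimax Error-Probability Ratio

For $0<\kappa\le1$, put $J_\kappa=K-\kappa s\Sigma=(1-\kappa)K+\kappa J$. When $J_\kappa\succ0$, completing the square gives
$$\mathbb E\exp\Big(\frac{\kappa s}2(z+\mathsf B)^\top K^{-1}(z+\mathsf B)\Big)=\Big(\frac{\det K}{\det J_\kappa}\Big)^{1/2}\exp\Big(\frac{\kappa s}2z^\top J_\kappa^{-1}z\Big). \tag{15}$$

### 5.1 Converse for arbitrary decoders

**Theorem 1 (Local minimax lower bound).** *Under Assumption 1, let $\theta$ be regular with $K\succ0$, and put $\theta_h=\theta+h/\sqrt n$. Every sequence of decoders $D_n$ satisfies*
$$\lim_{L\to\infty}\liminf_{n\to\infty}\sup_{|h|\le L}\frac{P_n(D_n,\theta_h)}{P_n^{\rm m}(\theta_h)}\ge\Delta(\theta).$$

*Proof.* Fix $\kappa\in(0,1)$ and $L$. Let $\Pi$ be the restriction of $\mathcal N(0,\frac\kappa{1-\kappa}K^{-1})$ to $\{|h|\le L\}$, and let $\Delta_{n,L}$ denote the supremum in the theorem. Since $c_\theta$ is continuous and $\rho_{\theta_h}=\rho+O(n^{-1/2})$, (14) gives
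$$\int e^{nE(\theta_h)}P_n(D_n,\theta_h)\,\Pi(dh)\le\Delta_{n,L}\,(c_\theta+o(1))\,n^{-(\rho+\chi)/2}. \tag{16}$$

For each fixed codebook, this weighted error probability is minimized by choosing the codeword with the largest value of
$$\Phi_n=\ln\int e^{S_{\theta_h}}\Pi(dh).$$
That rule is a query order. By (5), the left side of (16) is at least $\mathbb E[e^{\Phi_n-S_\theta}e^{-\rho\bar\xi}f_n(G)]$, where $G$ is the rank under $\Phi_n$.

By (7), Proposition 1 applies with $j=1$ and
$$\omega(t)=\int e^{h^\top t-h^\top Kh/2}\,\Pi(dh).$$
Since $1-\rho s=s$, we obtain $\liminf_n\Delta_{n,L}\ge\mathbb E[\bar\omega(\mathsf A)^{1+\rho}]$.

As $L\to\infty$, $\omega(t)$ increases to $(1-\kappa)^{d/2}\exp(\frac\kappa2t^\top K^{-1}t)$. By (15), the lower bound increases to
$$(1-\kappa)^{d/2}\Big(\frac{\det K}{\det J_\kappa}\Big)^{(1+\rho)/2}\,\mathbb Ee^{\frac\kappa2\mathsf A^\top J_\kappa^{-1}\mathsf A}=\Big(\frac{\det K}{\det J_\kappa}\Big)^{\rho/2}.$$
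The equality uses $J_\kappa-\kappa J=(1-\kappa)K$. Let $\kappa\uparrow1$. ∎

### 5.2 The joint-envelope order

Let $\pi_n^{\rm J}$ query candidates in decreasing order of the Feder–Merhav metric
$$\max_{\theta'\in\Theta}\ e^{nE(\theta')}\prod_{i=1}^nw_{\theta'}(y_i|x_i),$$
with lexicographic tie-breaking. Equivalently, it sorts by $\max_{\theta'}S_{\theta'}$. We first show that only parameters within $O(n^{-1/2})$ of the true one affect its error probability.

For $\mathcal D\subseteq\Theta$, let $N(\mathcal D)$ count the words $\mathbf x'$ such that $S_{\theta'}(\mathbf x',\mathbf Y)\ge S_\theta(\mathbf X,\mathbf Y)$ for some $\theta'\in\mathcal D$. Define
$$\mathcal C(\mathcal D)=e^{-\rho\bar\xi}\min\{1,2e^{-nr}N(\mathcal D)\},$$
which is subadditive in $\mathcal D$. Put $\mathcal D_L=\{\theta'\in\Theta:|\theta'-\theta|>L/\sqrt n\}$.

**Lemma 4 (Distant parameters).** *Uniformly on compact sets of output-identified points, $\mathbb E[\mathcal C(\Theta);\mathcal G^c]$ is negligible, and*
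$$\lim_{L\to\infty}\limsup_{n\to\infty}n^{(\rho+\chi)/2}\,\mathbb E[\mathcal C(\mathcal D_L);\mathcal G]=0 .$$

*Proof. Step 1: separation.* We claim that
$$\int(\sqrt{Q_{\theta'}}-\sqrt{Q_\theta})^2d\mu\ge c|\theta'-\theta|^2\qquad(\theta'\in\Theta).$$
Otherwise, take a convergent sequence of pairs along which the ratio of the integral to $|\theta'-\theta|^2$ tends to zero, and apply Fatou's lemma. Distinct limits would have the same output law. Equal limits would make $\mathcal I_Y$ singular. Both contradict Definition 2.

Put $\mathcal L=Q_{\theta'}^n(\mathbf Y)/Q_\theta^n(\mathbf Y)$. The function $\tau\mapsto\ln\mathbb E\mathcal L^\tau$ is convex and vanishes at $0$ and $1$. Hence
$$\mathbb E\mathcal L^\tau\le\exp\big(-c\min\{\tau,1-\tau\}\,n|\theta'-\theta|^2\big),\qquad0\le\tau\le1. \tag{17}$$

*Step 2: a coarse bound.* Write $s'=1/(1+\rho_{\theta'})$. By (5), the inequality $S_{\theta'}(\mathbf x',\mathbf Y)+t\ge S_\theta(\mathbf X,\mathbf Y)$ is equivalent to
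$$-\ln q_{\theta'}^n(\mathbf x'|\mathbf Y)\le nr+s'(\ln\mathcal L+\bar\xi/s+t). \tag{18}$$

Let $k=1+2/\epsilon$. The event $\sum_iF(Y_i)>n^k$ has probability at most $Cne^{-n^2}$. Since $\mathcal C\le e^{nr}$, we may discard it.

Cover $\Theta$ by polynomially many cells of diameter $n^{-k}$. Within a cell $\mathcal D$, the function $\theta'\mapsto S_{\theta'}$ varies by at most $C$. A pmf has at most $e^z$ atoms of mass at least $e^{-z}$, so (18) gives, for any $\theta'\in\mathcal D$,
$$e^{-nr}N(\mathcal D)\le C\mathcal L^{s'}e^{s'\bar\xi/s}.$$
Now $\rho s/s'\le2\rho s\le1$, so $\min\{1,z\}\le z^{\rho s/s'}$. It follows that
$$\mathcal C(\mathcal D)\le C\mathcal L^{\rho s}.$$

By Cauchy–Schwarz, $\mathbb E[\mathcal L^{\rho s};\mathcal G^c]\le\mathbb P(\mathcal G^c)^{1/2}$. Summing over cells proves the first assertion. By (17), the total contribution of parameters farther than $(\ln n)/\sqrt n$ from $\theta$ is also negligible.

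*Step 3: the intermediate range.* Cover the rest of $\mathcal D_L$ by cubes $\mathcal B_h$ of side $n^{-1/2}$, centered at $\theta'=\theta+h/\sqrt n$, where $h\in\mathbb Z^d$ and $L-\sqrt d\le|h|\le\ln n+\sqrt d$.

Fix $\mathbf y\in\mathcal G$. Under $q_{\theta'}^n(\cdot|\mathbf y)$, the vector $n^{-1/2}\nabla S_{\theta'}$ has mean $A_0+O(|h|)$, because the one-letter conditional mean has parameter derivative $O(F^2)$. Let $W$ be its centered version. Taylor's theorem gives
$$\max_{\theta''\in\mathcal B_h}S_{\theta''}\le S_{\theta'}+C(1+|A_0|+|h|+|W|).$$
The one-letter conditional variances of the self-information at $\theta'$ and $\theta$ differ by $O(F^3|\theta'-\theta|)$. Thus Lemma 2 applies to $q_{\theta'}^n(\cdot|\mathbf y)$. From (9) and (18),
$$2e^{-nr}N(\mathcal B_h)\le V_he^{s'\bar\xi/s},\qquad V_h=Cn^{-1/2}\mathcal L^{s'}e^{C(|A_0|+|h|)}.$$

The factor $V_h$ depends only on $\mathbf y$, and
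$$\mathbb E[\mathcal C(\mathcal B_h)|\mathbf y]\le Cn^{-\chi/2}V_h^{\rho s/s'}.$$
For $\chi=0$ this is immediate, since $s'=s$ and $\rho=1$. For $\chi=1$, apply (8) on unit intervals to $e^{-\rho z}\min\{1,V_he^{s'z/s}\}$. The two resulting geometric series converge uniformly, because $s'/s\to1$ and $0<\rho<1$.

Since $s'-s=O((\ln n)/\sqrt n)$, we have $n^{-\rho s/(2s')}\le Cn^{-\rho/2}$. Apply Hölder's inequality with exponents $3/2$ and $3$, followed by (17) and (6). This gives
$$\mathbb E[\mathcal C(\mathcal B_h);\mathcal G]\le Cn^{-(\rho+\chi)/2}e^{C|h|-c|h|^2}.$$
The sum of the last factor over $|h|\ge L-\sqrt d$ tends to zero as $L\to\infty$. ∎

**Theorem 2 (Achievability of $\Delta$).** *Under Assumption 1, uniformly on compact sets of output-identified points,*
$$P_n(\pi_n^{\rm J},\theta)\le(\Delta(\theta)+o(1))\,P_n^{\rm m}(\theta).$$

*Proof.* Fix $L$, and put $\Phi_n=\max_{|h|\le L}S_{\theta+h/\sqrt n}$. Let $G$ count the words whose score $\Phi_n$ is at least that of $\mathbf X$. A word queried no later than $\mathbf X$ is counted by $G$ if its maximizing parameter lies within $L/\sqrt n$ of $\theta$. Otherwise it is counted by $N(\mathcal D_L)$. In every case it is counted by $N(\Theta)$. By (1) and (5),
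$$e^{nE(\theta)}P_n(\pi_n^{\rm J},\theta)\le\mathbb E[e^{-\rho\bar\xi}f_n(G);\mathcal G]+\mathbb E[\mathcal C(\mathcal D_L);\mathcal G]+\mathbb E[\mathcal C(\Theta);\mathcal G^c].$$
Lemma 4 controls the last two terms. By (7), Proposition 1 applies to the first with $j=0$ and
$$\ln\omega_L(t)=\max_{|h|\le L}\{h^\top t-\tfrac12h^\top Kh\}.$$
In view of (14), it remains to find the limit of $\mathbb E[\omega_L(\mathsf A+\mathsf B)^{-\rho s}\bar\omega_L(\mathsf A)^\rho]$ as $L\to\infty$.

We have $1\le\omega_L(t)\uparrow\exp(\frac12t^\top K^{-1}t)$. By (15) with $\kappa=1$, the integrand is dominated by $\Delta(\theta)\exp(\frac{\rho s}2\mathsf A^\top J^{-1}\mathsf A)$, which is integrable because $\rho s<1$. The limit is therefore
$$\Delta(\theta)\,\mathbb E\Big[e^{\frac{\rho s}2\mathsf A^\top J^{-1}\mathsf A}\,e^{-\frac{\rho s}2(\mathsf A+\mathsf B)^\top K^{-1}(\mathsf A+\mathsf B)}\Big].$$
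The first exponential changes the law of $\mathsf A$ to $\mathcal N(0,J/s)$ and contributes $s^{-d/2}$. Under the new law, $\mathsf A+\mathsf B\sim\mathcal N(0,K/s)$. The second exponential then has mean $(1+\rho)^{-d/2}=s^{d/2}$. Hence the expectation equals one. ∎

**Corollary 2 (Exact minimax ratio).** *Under Assumption 1, let $\Theta_0$ be a nonempty compact set of output-identified points that is the closure of its interior. Then*
$$\lim_{n\to\infty}\ \inf_D\ \sup_{\theta\in\Theta_0}\frac{P_n(D,\theta)}{P_n^{\rm m}(\theta)}=\max_{\theta\in\Theta_0}\Delta(\theta)<\infty .$$
*The infimum is over all decoders, and $\pi_n^{\rm J}$ attains the limit.*

*Proof.* Theorem 2 gives the upper bound. For the lower bound, apply Theorem 1 at interior points of $\Theta_0$ and use continuity of $\Delta$. ∎

**Remark 1.** By Lemma 1, $\Delta=1$ exactly when $\Sigma=0$. This means that, to first order, every parameter change multiplies all log-likelihood ratios by a common factor.

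**Remark 2.** If $R<R_{\rm cr}$ throughout $\Theta$, then $E(\theta)=r-\Lambda(\theta,1)$. In that range, $\pi_n^{\rm J}$ does not depend on the rate.

**Example 1 (Unknown offset).** Let $Y$ be $X+\theta$ plus $\mathcal N(0,\sigma^2)$ noise, where $X=\pm1$, $\sigma$ is known, and $\Theta$ is a compact interval. Suppose that $R<R_{\rm cr}$, and put $\mathrm{snr}=1/(2\sigma^2)$. Assumption 1 holds, $\rho=1$, and
$$Q_\theta(\theta+y)\propto e^{-\mathrm{snr}\,y^2}\cosh^2(\mathrm{snr}\,y).$$
This is a smooth location family, so every interior point is output-identified.

Since $E$ is constant, Lemma 1 gives $K=\sigma^{-2}$. Symmetry gives $\gamma=0$, and therefore
$$\Sigma=\sigma^{-4}\,\mathbb E\operatorname{sech}^2(\mathrm{snr}\,(Y-\theta))=\frac{2\sigma^{-4}}{1+e^{\mathrm{snr}}}.$$
Using $J=K-\Sigma/2$, we obtain
$$\Delta=\Big(1-\frac{2\,\mathrm{snr}}{1+e^{\mathrm{snr}}}\Big)^{-1/2}.$$
Since $2t/(1+e^t)<0.56$ for all $t>0$, we have $\Delta<1.51$.

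## 6. Generalized-Gaussian BPSK and the Cost of the Posterior Envelope

Let $X=\pm1$ and $\theta=(\beta,\sigma)$, with
$$w_\theta(y|x)=\frac{\beta}{2\sigma\Gamma(1/\beta)}\exp\big(-(|y-x|/\sigma)^\beta\big).$$
Let $\Theta$ be a compact rectangle in $(0,\infty)^2$. The log-likelihood ratio is
$$\lambda_\theta(y)=\sigma^{-\beta}(|y+1|^\beta-|y-1|^\beta).$$
It is analytic on $(1,\infty)$, and as $y\to\infty$,
$$\lambda_\theta\sim2\beta\sigma^{-\beta}y^{\beta-1},\qquad\partial_\beta\ln\lambda_\theta=\ln y+O(1),\qquad\partial_\sigma\ln\lambda_\theta=-\beta/\sigma. \tag{19}$$

### 6.1 Identification from the tilted output law

**Proposition 2 (Finite price for unknown shape and scale).** *This family satisfies Assumption 1. Every regular point is output-identified and has $1<\Delta(\theta)<\infty$.*

*Proof.* For Assumption 1(a), take $F=C(1+|y|)^C$ and $\epsilon$ small. Part (b) holds because $\lambda_\theta$ is continuous and nonconstant.

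For $y>1$ and every $\rho\in[0,1]$, we have $p_\theta(1,y)\le Z(y)^{1+\rho}\le4p_\theta(1,y)$. Thus
$$\ln Q_\theta(y)=-((y-1)/\sigma)^\beta+O(1),$$
which determines $\theta$. Since $\eta$ is bounded, the two components of $\nabla\ln Q_\theta=\alpha+\eta\nabla\rho$ are asymptotic to nonzero multiples of $y^\beta\ln y$ and $y^\beta$. Hence $\mathcal I_Y\succ0$.

Finally, $\Sigma=0$ would make $\partial_\beta\lambda_\theta$ a constant multiple of $\lambda_\theta$, contrary to (19). ∎

### 6.2 The posterior-envelope order

For a compact rectangle $\widetilde\Theta\subset(0,\infty)^2$, let $\pi_n^{\rm P}$ sort the candidates by the posterior envelope
$$m(\mathbf x|\mathbf y)=\max_{\nu\in\widetilde\Theta}p_\nu^n(\mathbf x|\mathbf y),\qquad p_\nu(x|y)\propto e^{x\lambda_\nu(y)/2}.$$
As observed in [1], the tilt $q_\theta$ equals $p_{\nu_0}$, where $\nu_0=(\beta,\sigma(1+\rho)^{1/\beta})$.

**Theorem 3 (Polynomial loss of the posterior envelope).** *For generalized-Gaussian BPSK, let $\theta$ be regular and let $\nu_0$ be interior to $\widetilde\Theta$. There are $c,C>0$ such that, for all large $n$,*
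$$c\,n^{\rho/2}\le\frac{P_n(\pi_n^{\rm P},\theta)}{P_n^{\rm m}(\theta)}\le C\,n^{\rho/2}.$$

The hypothesis covers the tilt-closed order of [1] at every regular interior point of the prescribed rectangle.

*Proof.* Let $G$ be the rank under $\pi_n^{\rm P}$. By (5) and (14), we must show that $\mathbb E[e^{-\rho\bar\xi}f_n(G)]$ has exact order $n^{-\chi/2}$. Choose $F$ large enough to serve for $\widetilde\Theta$ as well.

*Step 1: separation of posteriors.* Consider the functions $(\lambda_\nu-\lambda_{\nu'})/|\nu-\nu'|$, together with the unit directional derivatives of $\nu\mapsto\lambda_\nu$. They form a compact subset of $C^1[2,3]$. None vanishes identically, by analyticity and (19). The integrals of their squares over $[2,3]$ against $Q_\theta$ are therefore bounded below.

By the Dvoretzky–Kiefer–Wolfowitz inequality, the same holds for the empirical law of $\mathbf Y$ outside a negligible event. On $[2,3]$, the posteriors are bounded away from zero and one, so the one-letter Hellinger affinity is at most $1-c(\lambda_\nu-\lambda_{\nu'})^2$. After removing a negligible set from $\mathcal G$, at least $cn$ outputs lie in $[2,3]$, and
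$$\sum_{\mathbf x}\sqrt{p_\nu^n(\mathbf x|\mathbf y)\,p_{\nu'}^n(\mathbf x|\mathbf y)}\le e^{-cn|\nu-\nu'|^2}\qquad(\nu,\nu'\in\widetilde\Theta). \tag{20}$$

The outputs in $[2,3]$ ensure that $-\ln p_\nu^n$ has variance at least $cn$. This holds under $p_\nu^n$ and under the normalized geometric mean of any two posteriors in the family. Lemma 2 thus applies to all these laws.

Let $\mathsf h(\nu)$ be the entropy of $p_\nu^n(\cdot|\mathbf y)$. The scale derivative of the one-letter entropy is $(\beta/\sigma)\lambda_\nu^2\,p_\nu(1|y)p_\nu(-1|y)$, where $(\beta,\sigma)$ are the coordinates of $\nu$. Hence, on $\mathcal G$,
$$\partial_\sigma\mathsf h\ge cn,\qquad|\nabla\mathsf h|\le Cn. \tag{21}$$

*Step 2: upper bound.* Since $m(\mathbf X|\mathbf Y)\ge e^{-\xi_n}$, we have $G\le\#\{\mathbf x':m(\mathbf x'|\mathbf Y)\ge e^{-\xi_n}\}$. Divide $\widetilde\Theta$ into a grid of cells with sides of order $n^{-1/2}$. For $\mathbf y\in\mathcal G$ and $\nu'$ in the cell centered at $\nu$,
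$$\ln p_{\nu'}^n\le\ln p_\nu^n+C|W_\nu|+C,\qquad W_\nu=n^{-1/2}\nabla\ln p_\nu^n .$$
The score $W_\nu$ is centered under $p_\nu^n$. By (9), the cell contributes at most
$$Cn^{-1/2}\exp\big(\xi_n-|\xi_n-\mathsf h(\nu)|/\sqrt n\big)$$
words. By (21), these bounds sum to $O(n^{-1/2}e^{\xi_n})$ along each column of fixed shape. There are $O(\sqrt n)$ columns, so $G\le Ce^{\xi_n}$.

Using (1), and (8) when $\chi=1$, the contribution of $\mathcal G$ is $O(n^{-\chi/2})$. Outside $\mathcal G$, discard $\{\sum_iF(Y_i)>n^k\}$ as in Lemma 4. A net of spacing $n^{-k}$ then gives $G\le Cn^{2k}e^{\xi_n}$, so the remaining contribution is negligible.

*Step 3: the envelope at the transmitted word.* We claim that, outside a negligible event,
$$\ln m(\mathbf X|\mathbf Y)\le-\xi_n+C(1+|W_{\nu_0}|^2). \tag{22}$$

For $|\nu-\nu_0|\ge(\ln n)/\sqrt n$, Markov's inequality and (20) bound the conditional probability of $p_\nu^n\ge p_{\nu_0}^n$ by $e^{-c\ln^2n}$. A net of spacing $n^{-2}$ handles all such $\nu$ simultaneously.

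For $\nu=\nu_0+h/\sqrt n$ with $|h|\le\ln n$, Taylor's theorem and Rosenthal's inequality give, outside a negligible event,
$$\ln(p_\nu^n/p_{\nu_0}^n)=h^\top W_{\nu_0}-\tfrac12h^\top\mathcal Ih+o(1).$$
Here $\mathcal I=\operatorname{Cov}(\nabla\ln p_{\nu_0}(X|Y))$, which is positive definite by (19). Maximizing over $h$ proves (22).

At fixed $s$, the map $\theta\mapsto\nu_0$ is a diffeomorphism. Thus $W_{\nu_0}$ is a fixed linear function of $\gamma U+B$.

Let $\mathcal E$ be the part of $\mathcal G$ on which (22) holds, $|U|\le1$, $|B|\le1$, and $\chi|\bar\xi|\le1$. Then
$$\mathbb P(\mathcal E)\ge cn^{-\chi/2}.$$
For $\chi=0$, this follows from the central limit theorem. For $\chi=1$, apply Lemma 3 on $\{|H|\le1/2\}$, whose probability is bounded below. On $\mathcal E$, we have $m(\mathbf X|\mathbf Y)\le e^{C_1-\xi_n}$ for a constant $C_1>0$.

*Step 4: counting competitors.* Fix a pair in $\mathcal E$. By (21), for each integer $|j|\le c\sqrt n$ there is $\nu_j\in\widetilde\Theta$ with shape $\beta+j/\sqrt n$ and $\mathsf h(\nu_j)=\mathsf h(\nu_0)$. This common entropy is within $\sqrt n$ of $\xi_n$. Define
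$$\mathcal T_j=\{\mathbf x':\ \xi_n-C_2\le-\ln p_{\nu_j}^n(\mathbf x'|\mathbf y)<\xi_n-C_1\}.$$
Every word of $\mathcal T_j$ is queried before the transmitted word.

For a sufficiently large constant $C_2$, the Berry–Esseen theorem gives $p_{\nu_j}^n(\mathcal T_j|\mathbf y)\ge cn^{-1/2}$. Hence
$$|\mathcal T_j|\ge cn^{-1/2}e^{\xi_n}.$$
Applying (20), and then (8) under the normalized geometric mean, gives
$$|\mathcal T_i\cap\mathcal T_j|\le e^{\xi_n}\sum_{\mathcal T_j}\sqrt{p_{\nu_i}^np_{\nu_j}^n}\le Cn^{-1/2}e^{\xi_n-c(i-j)^2}.$$
By Cauchy–Schwarz,
$$G\ge\Big|\bigcup_j\mathcal T_j\Big|\ge\frac{(\sum_j|\mathcal T_j|)^2}{\sum_{i,j}|\mathcal T_i\cap\mathcal T_j|}\ge ce^{\xi_n}.$$

On $\mathcal E$, either $|\bar\xi|\le1$, or $\rho=1$ and $\bar\xi\le0$. In both cases, (2) gives $e^{-\rho\bar\xi}f_n(G)\ge c$. The lower bound follows from the bound on $\mathbb P(\mathcal E)$. ∎

## 7. Conclusion

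For smooth nonlattice families, at noncritical rates below the mutual information, channel uncertainty costs only a constant factor in ensemble-average error probability whenever the tilted output law identifies the channel with nonsingular Fisher information. The best factor is (4), and a codebook-independent query order attains it. The posterior envelope discards the output law. On generalized-Gaussian BPSK, it loses a factor of order $n^{\rho/2}$, although it preserves the exponent.

The results do not cover the critical rate or individual structured codes, and they do not provide an efficient enumeration of the joint-envelope order. Above the critical rate, that order uses the value of $R$. Whether a single rate-independent order can attain $\Delta$ at all noncritical rates remains open.
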